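# Distributed Subdata Selection for Regression Diagnostics: Effective Sample Size and Optimal Allocation

Claude

*Autonomous unpublished manuscript*

**Abstract**

Raw rows are collected from distributed data largely because the diagnostics that will be needed are not known in advance. We therefore say that a subsample is worth $N$ rows if a data set of $N$ rows can be simulated from it with small total variation error. We study Gaussian regression with known error variance, with $n$ rows held at $K$ sites that share a random seed and may interact for $n^{o(1)}$ rounds. Suppose the covariates are i.i.d. with known law, each site has $m$ rows, and the mean lies in a Sobolev-type class of smoothness $\alpha>1/2$. If $r$ is at least a power of $n$, then up to logarithmic factors the best $r$ rows are worth
$$\max\big[r,\ \min\{n,\ r^{2\alpha+1},\ (rm)^{2\alpha/(2\alpha+1)}\}\big].$$
For known designs we also find the exact limiting error. For an ellipsoid of means with few long axes, any division into sites of size $n^{1-o(1)}$, and a polynomially small sampling fraction, it is determined by a convex log-determinant program. The solution gives the optimal allocation sizes, and one round suffices. Distribution multiplies the required budget by a factor between $1$ and $K$, and both extremes occur. The optimal rule is an information-theoretic benchmark and is not computationally efficient.

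**Keywords:** Allocation sizes, Distributed subsampling, Effective sample size, Le Cam deficiency, Regression diagnostic

## 1. Introduction

Massive data sets are often stored at many locations, and only a small part can be moved to the analyst. One response is to send summary statistics. Another is to send a subsample, chosen by leverage scores (Ma et al., 2015), by optimal sampling probabilities (Wang et al., 2018; Yu et al., 2022), or by a design criterion (Wang et al., 2019; Yang et al., 2026). Zhang & Wang (2021) derived optimal probabilities and allocation sizes for distributed linear regression, and showed that their estimator loses nothing when the data are distributed. Their main reason for sending raw rows was that diagnostics need them, but their criterion concerns the coefficients only. They left open how to select subdata for diagnostics.

A subsample can be tuned to one lack-of-fit test, as in Han et al. (2023). In practice an analyst draws plots, refits models and chooses each step after seeing the last. A criterion that covers all such analyses is the deficiency of Le Cam (1964), which measures how well one data set can be simulated from another. Reiss (1986) studied the approximate sufficiency of sparse order statistics. Hayashi & Tan (2018) found the length of the shortest approximately sufficient summary of a parametric sample held in one place; see also de Heide (2026) on reducing data before the target is known. For a regression function of smoothness $\alpha$, it is implicit in the equivalence theory of Brown & Low (1996) that slightly more than $n^{1/(2\alpha)}$ real coefficients suffice. Limits under bit constraints are known for particular tasks, including quantized estimation (Zhu & Lafferty, 2018), distributed estimation (Szabó & van Zanten, 2020; Barnes et al., 2020) and distributed testing (Szabó et al., 2023). These results do not say what rows sent by several sites are worth for all tasks at once.

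We answer this question for Gaussian regression with known error variance and a shared seed. There are three main findings.

First, for smooth mean functions and i.i.d. covariates, we determine the effective sample size of the best subsample up to logarithms. The result covers every number of equally large sites and every polynomial budget. With $m$ rows per site, uniform sampling is optimal up to logarithms once $r\ge m^{2\alpha}$. When $r$ is polynomially smaller than both $m^{2\alpha}$ and $n$, there is a polynomial gain, which no rule that examines rows one at a time can achieve.

Second, for known designs and under a spectral condition, we bound the error of every interactive protocol by a convex program. A one-round algorithm attains the bound when the sites are large, however their covariates differ. For smooth classes with a common covariate law we solve the program explicitly, allowing polynomially many sites.

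Third, distribution has a price. It multiplies the budget by a factor between $1$ and $K$. Equal sites with a common covariate law, usually the easy case in distributed inference, attain the factor $K$.

Section 2 gives the model and the algorithm. Section 3 develops the optimality criterion and the allocation sizes. Section 4 treats smooth departures from a linear model, and Section 5 discusses what remains open. The proofs are in the Appendix.

## 2. Distributed Subdata Selection Algorithm

Site $k$ holds the rows $(X_{ik},Y_{ik})$, $i=1,\dots,n_k$, where $n=\sum_{k=1}^Kn_k$ and
$$Y_{ik}=f(X_{ik})+\epsilon_{ik}. \tag{2.1}$$
The errors are independent $N(0,1)$, and $f$ is a linear function plus an unknown departure. In Sections 2 and 3 the covariates are nonrandom and known to all parties. The mean $\mu$ of the response vector $Y=(Y_1^T,\dots,Y_K^T)^T$ ranges over
$$\mathcal E=\{Au:\|u\|\le1\},$$
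where $A$ is a known positive semidefinite $n\times n$ matrix. Every ball centred at zero in a reproducing kernel Hilbert space gives such a set. The designs at different sites need not be related.

An *$(r,b)$-protocol* runs for $n^{o(1)}$ rounds and draws all its randomness from a shared seed $\omega$. In each round, every site may post an unordered set of its labelled rows and a message. These may depend in any measurable way on $\omega$, its own data and all earlier posts. At most $r$ rows are posted in total, and for each $\omega$ the list of all messages takes at most $e^b$ values. This covers pilot samples, data-dependent allocations and finite-precision normalizing sums.

From $\omega$ and the posts, the central unit produces a synthetic vector $\tilde Y$. For $0<\nu\le1$, define
$$\delta_\nu(r,b)=\inf_{\text{protocols}}\ \sup_{\mu\in\mathcal E}\ \mathrm{TV}\{\mathcal L_\mu(\tilde Y),\,N(\sqrt\nu\,\mu,I)\}. \tag{2.2}$$
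For $\nu=1$ the target is the full data. For $\nu<1$ it carries the fraction $\nu$ of the full information. If a protocol has error $\delta$, then the outcome of any analysis of $\tilde Y$ has a distribution within $\delta$ of its distribution on genuine data.

Write $\psi(z)=2\Phi(z/2)-1$ for the total variation distance between $N(0,1)$ and $N(z,1)$. For matrices, $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ are the operator, Frobenius and nuclear norms, and $s_j$ is the $j$th largest singular value.

**Condition (C.1).** $\|A\|\le n^{C_0}$ for a constant $C_0>0$. There are numbers $a=a_n\ge\log n$ and integers $d=d_n\ge a^{12}$ such that $\log a=o(\log n)$ and $s_{d+1}(A)\le a$.

Thus at most $d$ axes of $\mathcal E$ are long. Split $A=A_1+A_0$, where $A_1$ is the spectral part belonging to the $d$ largest eigenvalues. Let $A_{1k}$ consist of the rows of $A_1$ at site $k$.

Call a pair $(M,H)$ of $n\times n$ matrices *admissible* if $H=\mathrm{diag}(H_1,\dots,H_K)$ is block diagonal along the sites and $M^TM\preceq H\prec I$. Its *rate* at site $k$ is
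$$R_k=-\tfrac12\log\det(I-H_k).$$

**Algorithm 1** Distributed Subdata Selection for an Admissible Pair

- *Sampling:* Put $\Gamma_k=(I-H_k)^{-1/2}H_k^{1/2}$ and $V_k=(I-H_k)^{-1}+\Gamma_kA_{1k}A_{1k}^T\Gamma_k$. Use the seed to attach an independent vector $\xi_{kS}\sim N(0,V_k)$ to each set $S$ of $r_k$ rows at site $k$. The site sends one set $S_k$, drawn with probabilities
$$\pi_k(S)\propto\exp\left\{-\tfrac12\|\xi_{kS}-\Gamma_kY_k\|^2+\tfrac12\xi_{kS}^TV_k^{-1}\xi_{kS}\right\}. \tag{2.3}$$
- *Reconstruction:* Stack the vectors $\xi_{kS_k}$ into $\xi$, and write $M=OH^{1/2}$ with $\|O\|\le1$. With an independent $Z\sim N(0,I)$, output
$$\tilde Y=O(I-H)^{1/2}\xi+(I-OO^T)^{1/2}Z.$$

Sampling a codeword in proportion to its likelihood ratio is a standard device in channel simulation (Cuff, 2013; Havasi et al., 2019).

**Theorem 1.** *Assume (C.1), and let $0<\eta<1$. There is a constant $C_\eta$, depending only on $\eta$ and $C_0$, with the following property. If $(M,H)$ is admissible and*
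$$\log\binom{n_k}{r_k}\ge(1+\eta)R_k+C_\eta d\log n,\qquad k=1,\dots,K,$$
*then the error of Algorithm 1 in (2.2) is at most $\psi\{\|(\sqrt\nu I-M)A\|\}+2/n$.*

**Remark 1.** The vectors $\xi_{kS}$ are exchangeable. After averaging over the seed, $S_k$ is therefore a simple random sample independent of the data, and ordinary plots of the selected rows need no weights. The extra information lies in which subset was selected, and the seed is needed to read it. The synthetic data reproduce the distribution of the full data, not their realized values.

## 3. Optimal Subsampling Criterion

Theorem 1 suggests choosing the admissible pair that solves
$$\zeta(B)=\min\Big\{\|(\sqrt\nu I-M)A\|:\ (M,H)\text{ admissible},\ \sum_{k=1}^KR_k\le B\Big\}. \tag{3.1}$$
This is a convex program. The next theorem shows that nonlinear reconstruction, interaction and the exact values of the selected responses cannot improve on it to first order.

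**Condition (C.2).** $r\le n^{1-\kappa}$ for a constant $\kappa>0$, and the budget $B=r\log(n/r)+b$ satisfies $Kd\log^3n=o(B)$.

The second requirement says that treating the long axes exactly at every site costs a negligible part of the budget.

**Theorem 2.** *Assume (C.1) and (C.2), and fix $0<\eta<1$.*

*(i) For every division of the rows into sites,*
$$\delta_\nu(r,b)\ge\psi[\zeta\{(1+\eta)B\}]-o(1).$$

*(ii) Suppose also that $b=0$ and $\min_k\log n_k/\log n\to1$. Let $R_1,\dots,R_K$ be the rates of a pair attaining $\zeta\{(1-\eta)B\}$, and use the allocation sizes*
$$r_k=\left\lfloor\frac{(1+\eta/2)R_k+\eta B/(2K)}{\log(n/r)}\right\rfloor. \tag{3.2}$$
*Then Algorithm 1 sends at most $r$ rows in one round, and its error is at most $\psi[\zeta\{(1-\eta)B\}]+o(1)$.*

The sites enter (3.1) only through the block structure of $H$. Let $\zeta^\circ$ be the value of the program when all data are in one place.

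**Proposition 1.** *For every $A$ and every division into $K$ sites,*
$$\zeta(KB)\le\zeta^\circ(B)\le\zeta(B).$$
*If $A$ is block diagonal along the sites, then $\zeta=\zeta^\circ$.*

Thus distribution is free when the sites observe unrelated parts of the mean. We show next that the factor $K$ is attained when they all observe the same function over the same region.

## 4. Application to Smooth Departures from a Linear Model

Let the covariates be i.i.d. from a known law $P_X$, and let $\varphi_1,\varphi_2,\dots$ be orthonormal in $L^2(P_X)$.

**Condition (C.3).** $\sum_{j\le J}\varphi_j(x)^2\le C_1J$ for all $x$ and $J$. For constants $\alpha>1/2$ and $L>0$, the mean function ranges over
$$\mathcal F=\Big\{\sum_j\theta_j\varphi_j:\ \sum_jj^{2\alpha}\theta_j^2\le L^2\Big\}.$$

For example, take a uniform covariate on $[0,1]$, $\alpha=2$, and the eigenfunctions of the penalty $\int(f'')^2$. These are uniformly bounded and the first two span the straight lines, so $\mathcal F$ consists of lines plus smooth departures.

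Put $w_k=n_k/n$. For $0<x\le1$, let $\lambda(x)$ be the smallest solution of $\sum_k\min(w_k,\lambda)=x$, and define
$$g_k(t)=\frac12\log_+\frac{w_k}{\lambda\{1-\nu(1-t^\alpha)^2\}},\qquad c_k=\int_0^1g_k(t)\,dt.$$
In the next theorem the realized design is known, and $\delta_\nu$ is computed conditionally on it.

**Theorem 3.** *Assume (C.3), and fix $\nu\in(0,1]$ and $z>0$. Suppose that the numbers $Kw_k$ are bounded away from zero and infinity, and that $K\le n^{1-1/(2\alpha)-\kappa}$ for some $\kappa>0$. If $r\le n/2$ and*
$$r\log(n/r)\sim\Big(\frac{L\sqrt{\nu n}}{z}\Big)^{1/\alpha}\sum_{k=1}^Kc_k, \tag{4.1}$$
*then $\delta_\nu(r,0)\to\psi(z)$ in probability. Algorithm 1 attains this limit with allocation sizes*
$$r_k=r\,\frac{c_k}{\sum_lc_l}+o(r/K).$$

**Remark 2.** For equal sites, $c_k=-\frac12\int_0^1\log\{1-\nu(1-t^\alpha)^2\}\,dt$ does not depend on $K$; it equals $1-\log2$ when $\alpha=\nu=1$. The required budget is then asymptotically $K$ times the budget for a single site. For unequal sites, the allocation grows only logarithmically with $n_k$. If $\nu<1$, every site with $w_k\le\lambda(1-\nu)$ has $c_k=0$.

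We now allow any polynomial budget and any number of sites, and we no longer assume that the unsent covariates are known. Let $P_f$ be the law of one row. Let $\delta^*(r,N)$ be the smallest worst-case total variation error over $\mathcal F$ with which an $(r,0)$-protocol can simulate $P_f^{\otimes N}$.

**Theorem 4.** *Assume (C.3). Let each of the $K$ sites hold $m=n/K\ge1$ rows, let $n^\kappa\le r\le n$ for some $\kappa>0$, and let $N\le n$. Put*
$$N^*=\max\big[r,\ \min\{n,\ r^{2\alpha+1},\ (rm)^{2\alpha/(2\alpha+1)}\}\big].$$

*(i) If $N\le N^*/(\log n)^{4\alpha+2}$, then $\delta^*(r,N)\to0$, and one round suffices.*

*(ii) If $N\ge N^*(\log n)^{4\alpha+2}$, then $\delta^*(r,N)\to1$.*

**Remark 3.** If $r\ge m^{2\alpha}$, then $N^*=r$, and a plain random sample is optimal up to logarithms. Smaller budgets can be amplified. For example, with $\alpha=2$ and $K=n^{1/4}$, about $n^{1/4}$ rows are worth $n^{4/5}$, and about $n^{1/2}$ rows are worth $n$, up to logarithms.

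**Remark 4.** Suppose the decision to keep a row depends only on that row, on the seed and on rows sent in earlier rounds. Poisson versions of pilot-based optimal subsampling are of this form. Such a rule is a protocol with $m=1$, so it is worth at most $r$ rows up to logarithms. This reconciles Theorem 3 with the absence of loss found by Zhang & Wang (2021): row-by-row sampling makes no use of the fact that many rows are stored together.

## 5. Concluding Remarks

We have determined what distributed subdata are worth when the later analysis is unspecified. Theorem 4 gives the effective sample size up to logarithms. Theorems 2 and 3 give exact limits and optimal allocations for known designs.

Three questions remain. First, the errors are Gaussian with known variance, so the guarantees concern departures in the mean and not in the error law. Second, Algorithm 1 enumerates subsets, and we make no claim about fast implementation. Third, we have not determined the constants or the logarithmic factors in Theorem 4.

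## 6. Appendix

Below, $C$ denotes a constant that may change from line to line.

**Lemma 1.** *Let $T\sim N(\tau,\Sigma)$, $V\succeq I+\Sigma$ and $\tau^TV^{-1}\tau\le t$. Draw $\mathcal N$ vectors from $N(0,V)$, independently of each other and of $T$. Select one with probability proportional to $w=dN(T,I)/dN(0,V)$. If $0<\lambda\le1/4$ and*
$$\log\mathcal N\ge\tfrac12(1+5\lambda)\log\det V+t+4\lambda^{-1}\log n,$$
*then the law of the selected vector is within $2n^{-2}$ of $N(\tau,I+\Sigma)$ in total variation.*

**Proof.** Given $T$, the selected vector has density $\mathcal Nw(\xi)E\{w(\xi)+W'\}^{-1}$ with respect to $N(0,V)$, where $W'$ is the sum of the other weights. Since $EW'=\mathcal N-1$, Jensen's inequality bounds this density below by $\mathcal Nw/(w+\mathcal N)$. Hence, for every $u>0$, the distance in question is at most
$$E\frac{w(\xi)}{w(\xi)+\mathcal N}\le P\{w(\xi)>u\}+\frac u{\mathcal N},\qquad \xi\mid T\sim N(T,I). \tag{A.1}$$

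Put $\lambda'=\lambda(1+\lambda)$ and $s=\mathrm{tr}(I-V^{-1})\le\log\det V$. In an eigenbasis of $V$, with eigenvalues $v_j\ge1$, Gaussian integration gives
$$E(w^\lambda\mid T)=\prod_j\frac{v_j^{\lambda/2}}{\{1+\lambda(1-v_j^{-1})\}^{1/2}}\exp\left[\frac{\lambda'T_j^2}{2\{(1+\lambda)v_j-\lambda\}}\right].$$
Therefore
$$2\log E(w^\lambda\mid T)\le\lambda\log\det V-\lambda(1-\lambda)s+\lambda'\|V^{-1/2}T\|^2.$$
The vector $V^{-1/2}T$ has covariance at most $I-V^{-1}$, and its mean has squared norm at most $t$. So
$$2\log E\exp(\lambda'\|V^{-1/2}T\|^2/2)\le\frac{\lambda'(s+t)}{1-\lambda'}\le(\lambda+4\lambda^2)(s+t).$$
It follows that $\log Ew^\lambda\le\lambda x$, where $x=\frac12(1+5\lambda)\log\det V+t$. Take $\log u=x+2\lambda^{-1}\log n$ in (A.1) and apply Markov's inequality. □

**Proof of Theorem 1.** Apply Lemma 1 with $T=\Gamma_kY_k$, $V=V_k$ and $\lambda=\eta/5$. We have $I+\Gamma_k^2=(I-H_k)^{-1}\preceq V_k$. Since $A_{1k}$ has rank at most $d$,
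$$\tfrac12\log\det V_k=R_k+\tfrac12\log\det(I+H_k^{1/2}A_{1k}A_{1k}^TH_k^{1/2})\le R_k+Cd\log n.$$
Also $\|V_k^{-1/2}\Gamma_kA_{1k}\|\le1$ and $\|V_k^{-1/2}\Gamma_k\|\le1$, so $t=(1+a)^2$ is valid for every $\mu\in\mathcal E$.

The sites are independent, so the law of $(I-H)^{1/2}\xi$ is within $2K/n^2$ of $N(H^{1/2}\mu,I)$. The law of $\tilde Y$ is then within $2/n$ of $N(M\mu,I)$. The distance of the latter from the target is $\psi(\|\sqrt\nu\mu-M\mu\|)$. □

The next lemma shows that a few badly reproduced directions can be repaired cheaply.

**Lemma 2.** *Let $\|A\|\le n^{C_0}$, let $(M,H)$ be admissible, and suppose $s_{q+1}\{(\sqrt\nu I-M)A\}\le v$ for some $q\ge1$. Then there is an admissible pair $(M',H')$ with rates $R_k'\le R_k+Cq\log^3n$ and*
$$\|(\sqrt\nu I-M')A\|\le(1+1/\log n)v+3/n.$$

**Proof.** Form $\tilde A$ from $A$ by setting eigenvalues below $1/n$ to zero and rounding the others down to integer powers of $1+1/\log n$. It has $O(\log^2n)$ distinct eigenvalues, and $s_{q+1}\{(\sqrt\nu I-M)\tilde A\}\le v$. Let $U$ be the smallest $\tilde A$-invariant subspace containing the top $q$ right singular vectors of $(\sqrt\nu I-M)\tilde A$. Then $\dim U\le Cq\log^2n$.

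Let $\Pi$ be the orthogonal projector onto $U^\perp$, and put $M_1=\sqrt\nu(I-\Pi)+\Pi M\Pi$. As $\Pi$ commutes with $\tilde A$,
$$\|(\sqrt\nu I-M_1)\tilde A\|=\|\Pi(\sqrt\nu I-M)\tilde A\Pi\|\le v.$$
Thus $\|(\sqrt\nu I-M_1)A\|\le(1+1/\log n)v+2/n$. Moreover $I-M_1^TM_1\succeq\Pi(I-H)\Pi$.

Let $\bar U\supseteq U$ be the direct sum of the projections of $U$ onto the sites. Its projector $\bar\Pi$ is block diagonal, with blocks of rank at most $\dim U$. Put $\tau=n^{-C_0-1}$ and $G=(I-H)^{-1}+\tau^{-1}\bar\Pi$. For every $x$,
$$x^TG^{-1}x=\min_{y\in\bar U}\{(x-y)^T(I-H)(x-y)+\tau\|y\|^2\}\le x^T\Pi(I-H)\Pi x+\tau\|x\|^2,$$
on taking $y=(I-\Pi)x$. Hence $M'=\sqrt{1-\tau}\,M_1$ and $H'=I-(1-\tau)G^{-1}$ form an admissible pair. Finally, $\|(M'-M_1)A\|\le1/n$ and
$$2(R_k'-R_k)\le-n_k\log(1-\tau)+\dim U\cdot\log(1+1/\tau).\qquad\square$$

We next record the structure of a transcript. Let $D$ list all messages and which rows were posted in which round. Let $S$ be the set of posted rows, and put $\mathcal T=(\omega,D,Y_S)$. With $t$ rounds and fixed $\omega$, the variable $D$ takes at most $e^b\sum_{j\le r}\binom njt^j\le e^{B'}$ values, where
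$$B'=b+r\log(ent/r).$$
Given the values of $\omega$, $D$ and $Y_S$, whether a site acts as recorded depends only on its own unposted responses. This is the usual rectangle property of communication protocols.

Consequently, given $\mathcal T$, the vector $Y_{S^c}$ has its Gaussian law restricted to a product of sets, one for each site. Let $p=p(D,Y_S)$ be the Gaussian probability of this product. We use three facts.

- (F1) The sites are conditionally independent given $\mathcal T$.
- (F2) Given $\omega$, the pair $(D,Y_S)$ has density $p(D,y)\phi(y-\mu_S)$, where $\phi$ is the standard Gaussian density in dimension $|S|$.
- (F3) If $\epsilon_{S^c}$ has conditional mean $x$ and conditional covariance $\Sigma'$, then
$$\|x\|^2+\mathrm{tr}\,\Sigma'-|S^c|-\log\det\Sigma'\le2\log(1/p).$$

For (F3), the conditional law has relative entropy $\log(1/p)$ with respect to the Gaussian law, and Gaussian laws maximize entropy for given first two moments.

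**Lemma 3.** *Let $Y\sim N(0,I)$, $r\le n^{1-\kappa}$, $B\to\infty$ and $B'\le\{1+o(1)\}B$. Let $P\succeq0$ be nonrandom, with $\|P\|_F\to0$ and $\mathrm{tr}\,P\le n^{o(1)}$. Fix $\eta>0$, and let $\mathcal H$ be the set of block diagonal $0\preceq H\prec I$ with total rate at most $B_1=(1+\eta)B$. Then $\bar Y=E(Y\mid\mathcal T)$ satisfies*
$$\bar Y^TP\bar Y\le\max_{H\in\mathcal H}\mathrm{tr}(PH)+o_P(1).$$

**Proof.** Note that $r\log n=O(B)$. Put $x=(1+\eta/2)B$. By (F2), the event
$$\{\max_i|Y_i|\le\log n,\ \ pe^{-\|Y_S\|^2/2}\le e^{-x}\}$$
has probability at most $e^{B'-x}(\log n)^r\to0$. Therefore $2\log(1/p)+\|Y_S\|^2\le2x$ with probability approaching one.

Let $\Sigma=\mathrm{Cov}(Y\mid\mathcal T)$, and obtain $\tilde\Sigma$ by adding $\tau=\{(1+\mathrm{tr}\,P)\log n\}^{-1}$ to its diagonal entries in $S$. Since $r\log(1/\tau)=o(B)$, (F3) shows that, with probability approaching one,
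$$\|\bar Y\|^2+\mathrm{tr}\,\tilde\Sigma-n-\log\det\tilde\Sigma\le2B_1. \tag{A.2}$$

We may assume $P\ne0$. Let $Q$ be the block diagonal part of $P$. Choose $\lambda>0$ so that $\log\det G=2B_1$, where $Q_+=(Q-\lambda I)_+$ and $G=I+Q_+/\lambda$. Then $H=I-G^{-1}\in\mathcal H$ and $\mathrm{tr}(PH)=\mathrm{tr}\,Q_+$.

Combining (A.2) with $\log\det(G\tilde\Sigma)\le\mathrm{tr}(G\tilde\Sigma)-n$ gives $\lambda\|\bar Y\|^2\le\mathrm{tr}(Q_+\tilde\Sigma)$. As $Q\preceq\lambda I+Q_+$,
$$\bar Y^TQ\bar Y\le E(Y^TQ_+Y\mid\mathcal T)+\tau\,\mathrm{tr}\,P.$$
By (F1), $\bar Y^T(P-Q)\bar Y=E\{Y^T(P-Q)Y\mid\mathcal T\}$. Adding these relations yields
$$\bar Y^TP\bar Y\le E\{Y^T(P-Q+Q_+)Y\mid\mathcal T\}+o(1).$$
The quadratic form on the right has mean $\mathrm{tr}\,Q_+$ and variance at most $2\|P\|_F^2\to0$. □

**Proof of Theorem 2.** For (ii), summing (3.2) gives $\sum_kr_k\le r$. Uniformly in $k$,
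$$\log\binom{n_k}{r_k}\ge r_k\log(n_k/r_k)\ge\{1-o(1)\}r_k\log(n/r).$$
Since $d\log n=o(B/K)$, Theorem 1 applies with $\eta/4$ in place of $\eta$.

For (i), fix a protocol with error $\delta$. As in Pinsker (1980), we use a Gaussian prior that concentrates on the ellipsoid. Here both the prior and a test that exposes the synthetic data come from duality.

*Step 1: a saddle point.* Let $\mathcal H$ and $\mathcal M$ be the sets of matrices $H$ and $M$ occurring in admissible pairs of total rate at most $(1+\eta/2)B$. Both sets are compact and convex. The function
$$\mathrm{tr}\{(\sqrt\nu I-M)A_0WA_0(\sqrt\nu I-M)^T\}$$
is convex in $M\in\mathcal M$ and linear in $W\in\{0\preceq W\preceq I/d,\ \mathrm{tr}\,W\le1\}$. Let $(M_*,W)$ be a saddle point, with value $v^2$. Put
$$E_*=\sqrt\nu I-M_*,\qquad\Lambda=A_0WA_0,\qquad F=E_*\Lambda,\qquad h=\mathrm{tr}(F^TM_*).$$

The value $v^2$ is the average of the $d$ largest squared singular values of $E_*A_0$, so $s_{2d+1}(E_*A)\le v$. Lemma 2 and (C.2) give $\zeta\{(1+\eta)B\}\le\{1+o(1)\}v+o(1)$. It therefore suffices to prove $\delta\ge\psi(v)-o(1)$. Passing to subsequences, we may assume that $v\ge v_0>0$.

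First-order optimality of $M_*$ and the definition of $v$ give
$$\max_{M\in\mathcal M}\mathrm{tr}(F^TM)=h,\qquad\sqrt\nu\,\mathrm{tr}\,F=h+v^2. \tag{A.3}$$
From $\|A_0\|\le a$, $\|W\|_F\le d^{-1/2}\le a^{-6}$ and $\|E_*\|\le2$, we get
$$\|\Lambda\|_F\le a^{-4},\qquad\|F\|_F\le2a^{-4},\qquad\|F\|_*\le2a^2.$$

*Step 2: a quadratic bound.* Let $H_*$ maximize $\mathrm{tr}[\{F(H+a^{-6}I)F^T\}^{1/2}]$ over $\mathcal H$. Define
$$\Omega=\{F(H_*+a^{-6}I)F^T\}^{1/2},\qquad P=F^T\Omega^+F,$$
where $\Omega^+$ is the inverse on the range of $F$. The objective has gradient $P/2$ at $H_*$, so
$$\max_{H\in\mathcal H}\mathrm{tr}(PH)=\mathrm{tr}(PH_*)\le\mathrm{tr}\,\Omega\le\|FH_*^{1/2}\|_*+a^{-3}\|F\|_*\le h+2/a. \tag{A.4}$$
The last inequality uses (A.3), because $OH_*^{1/2}\in\mathcal M$ for every contraction $O$.

We have $\|\Omega\|_F^2\le2\|F\|_F^2\to0$. Operator monotonicity of the square root gives $\Omega\succeq a^{-3}(FF^T)^{1/2}$, and hence $P\preceq a^3(F^TF)^{1/2}$. Thus $\|P\|_F\le2/a$ and $\mathrm{tr}\,P\le2a^5$. Finally, for all vectors $x$ and $y$,
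$$2y^TFx\le y^T\Omega y+x^TPx. \tag{A.5}$$

*Step 3: correlation with the responses.* Let $Y\sim N(0,I)$. Fix $0<\gamma<v_0^2/2$ and put
$$\mathcal G=\{y:\ \|y\|\le n,\ \ y^T\Omega y\le\mathrm{tr}\,\Omega+\gamma,\ \ y^TE_*\Lambda E_*^Ty\le v^2+\gamma\}.$$
Add one round after $\tilde Y$ has been produced. In it, site $k$ posts the integer part of $n^2\langle(F^T\tilde Y)_k,Y_k\rangle$, or an overflow symbol if that integer exceeds $2n^4$ in absolute value. This raises $B'$ by $o(B)$. Let $\bar Y$ be the conditional mean of $Y$ given the extended transcript.

If there is no overflow, that transcript determines $\tilde Y^TFY$ to within $1/n$, so $|\tilde Y^TF(Y-\bar Y)|\le1/n$. There is no overflow when $\tilde Y\in\mathcal G$ and $\|Y\|\le n$. Lemma 3 (with $\eta/2$), (A.4) and (A.5) now give
$$P(\tilde Y\in\mathcal G,\ \tilde Y^TFY>h+\gamma)\to0. \tag{A.6}$$

For comparison, let $Y^\circ=\sqrt\nu\,Y+\sqrt{1-\nu}\,Z^\circ$, with an independent $Z^\circ\sim N(0,I)$. By Chebyshev's inequality, (A.3) and the Frobenius bounds above,
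$$P(Y^\circ\in\mathcal G,\ Y^{\circ T}FY\ge h+v^2-\gamma)\to1. \tag{A.7}$$

*Step 4: the prior and the test.* Fix $0<\vartheta<1$. Draw $\mu\sim N(0,\Lambda')$ with $\Lambda'=\vartheta^2\Lambda(I-\vartheta^2\Lambda)^{-1}$, and let $Y\mid\mu\sim N(\mu,I)$. Given $\mu$, the vector $Y^\circ$ has exactly the target law.

We can write $\mu=A_0u$, where $u$ is centred Gaussian with covariance
$$\vartheta^2W^{1/2}(I-\vartheta^2W^{1/2}A_0^2W^{1/2})^{-1}W^{1/2}\preceq\{1+o(1)\}\vartheta^2W.$$
Then $\|u\|^2$ has mean at most $\vartheta^2+o(1)$ and variance $O(1/d)$, so $P(\mu\in\mathcal E)\to1$. Since $\|\Lambda'\|_F\to0$, the marginal law of $Y$ is within $o(1)$ of $N(0,I)$ in total variation. Hence (A.6) and (A.7) remain valid.

The posterior of $\mu$ is $N(\vartheta^2\Lambda Y,\vartheta^2\Lambda)$. Thus, given $(Y,\omega,Z^\circ)$ and for $y$ equal to $\tilde Y$ or $Y^\circ$,
$$y^TE_*\mu\sim N(\vartheta^2y^TFY,\ \vartheta^2y^TE_*\Lambda E_*^Ty).$$
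Put
$$\mathcal A_\mu=\{y\in\mathcal G:y^TE_*\mu>\vartheta^2(h+v^2/2)\},\qquad x=\frac{\vartheta(v^2/2-\gamma)}{\sqrt{v^2+\gamma}}.$$
By (A.6) and (A.7),
$$P(Y^\circ\in\mathcal A_\mu)\ge\Phi(x)-o(1),\qquad P(\tilde Y\in\mathcal A_\mu)\le\Phi(-x)+o(1).$$
These probabilities differ by at most $\delta+P(\mu\notin\mathcal E)$. So $\delta\ge2\Phi(x)-1-o(1)$. As $\gamma\downarrow0$ and $\vartheta\uparrow1$, $2\Phi(x)-1$ tends to $\psi(v)$ uniformly over $v\ge v_0$. □

**Proof of Proposition 1.** Clearly $\zeta^\circ\le\zeta$. Given an unrestricted pair $(M,H)$, write $(I-H)^{-1}=I+G$, and let $\Pi_k$ project onto site $k$. By the Cauchy–Schwarz inequality, $G\preceq G'=K\sum_k\Pi_kG\Pi_k$. So $H'=I-(I+G')^{-1}$ is block diagonal and dominates $H$. Concavity of the log-determinant gives
$$\log\det(I+G')=\sum_k\log\det(I+KG^{1/2}\Pi_kG^{1/2})\le K\log\det(I+G),$$
which proves $\zeta(KB)\le\zeta^\circ(B)$.

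Now let $e_j$ be orthonormal eigenvectors of $A$ for its positive eigenvalues $a_j$. If $\|(\sqrt\nu I-M)A\|\le z$, then $e_j^THe_j\ge\|Me_j\|^2\ge\rho_j^2$, where $\rho_j=(\sqrt\nu-z/a_j)_+$. By Hadamard's inequality, the pair $M'=\sum_j\rho_je_je_j^T$, $H'=M'^2$ has no larger rate, and its objective is at most $z$. It is a function of $A$, so it is block diagonal whenever $A$ is. □

Let $\Psi$ be the matrix of $\varphi_1,\dots,\varphi_J$ evaluated at $q$ i.i.d. covariates. Under (C.3), the matrix Chernoff inequalities (Tropp, 2012) give
$$P(\|\Psi^T\Psi/q-I\|>x)\le2J\exp\{-x^2q/(3C_1J)\},\qquad0<x\le1, \tag{A.8}$$
$$P(\|\Psi\|^2\ge x)\le J\exp\{-x/(C_1J)\},\qquad x\ge e^2q. \tag{A.9}$$
Also $\sup_x\sum_jj^{-2\alpha}\varphi_j(x)^2<\infty$, so $\mathcal F$ is uniformly bounded.

**Proof of Theorem 3.** Put $J_0=(L\sqrt n)^{1/\alpha}$, $a_j=(J_0/j)^\alpha$, $d=\lfloor J_0/\log^4n\rfloor$ and $J'=\lceil J_0\log n\rceil$. Let $\mathcal A$ be the $n\times\infty$ matrix whose $j$th column is $Lj^{-\alpha}\varphi_j$ evaluated on the design. Then $A=(\mathcal A\mathcal A^T)^{1/2}$, and we may replace $A$ by $\mathcal A$ when computing singular values.

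Let $\Psi_k$ be the matrix of the first $J'$ functions at site $k$. Let $u_{kj}$ be the orthonormal columns of $\Psi_k(\Psi_k^T\Psi_k)^{-1/2}$, and stack the vectors $\sqrt{w_k}u_{kj}$ into orthonormal vectors $e_j\in\mathbb R^n$. With probability approaching one, two facts hold.

First, by (A.8), $\max_k\|\Psi_k^T\Psi_k/n_k-I\|\le n^{-\kappa/3}$. Hence the columns $d<j\le J'$ of $\mathcal A$ differ from the columns $a_je_j$ by a matrix of norm at most $n^{-\kappa/3}a_{d+1}=o(1)$.

Second, by (A.9) on dyadic blocks, the columns $j>J'$ form a matrix of squared norm at most
$$C\sum_{J=J',2J',4J',\dots}J^{-2\alpha}\{n+J\log(nJ)\}=o(1).$$

Work on this event. Condition (C.1) holds with $a=2\log^{4\alpha}n$.

Because $\lambda(x)\ge x/K$, each $g_k$ is bounded by $\frac12\log(Ct^{-\alpha})$, and it is nonincreasing. Writing $g_k=-\frac12\log(1-h_k)$, we have $g_k\ge h_k/2$ and $\sum_kw_kh_k=\nu(1-t^\alpha)^2$. Hence $\sum_kc_k\asymp K$ and $B\asymp KJ_0$. Condition (C.2) follows, with $\kappa/2$ in place of $\kappa$.

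For fixed $y>0$, let $J(y)=(L\sqrt{\nu n}/y)^{1/\alpha}$ and $\rho_j=(\sqrt\nu-y/a_j)_+$. Consider minimizing $-\frac12\sum_k\log(1-h_{kj})$ subject to $h_{kj}\ge0$ and $\sum_kw_kh_{kj}\ge\rho_j^2$. The solution is reverse water-filling (Cover & Thomas, 2006):
$$h_{kj}=\{1-\lambda(1-\rho_j^2)/w_k\}_+.$$
For this solution, the bounds on $g_k$ give, uniformly in $k$,
$$-\tfrac12\sum_{d<j\le J'}\log(1-h_{kj})=\sum_{d<j<J(y)}g_k\{j/J(y)\}=J(y)c_k+o(J_0). \tag{A.10}$$

For the lower bound, suppose that admissible pairs have objectives at most some fixed $y'<y$. For large $n$ and $d<j\le J'$,
$$\sum_kw_ku_{kj}^TH_ku_{kj}=e_j^THe_j\ge\|Me_j\|^2\ge\rho_j^2.$$
By Hadamard's inequality and (A.10), their total rate is at least $\{1-o(1)\}J(y)\sum_kc_k$. Thus (4.1) implies $\liminf\zeta\{(1+\eta)B\}\ge z(1+\eta)^{-\alpha}$. Theorem 2(i), with $\eta\downarrow0$, gives $\liminf\delta_\nu(r,0)\ge\psi(z)$.

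For the upper bound, use the water-filling values and put
$$H_k=\sum_jh_{kj}u_{kj}u_{kj}^T,\qquad M=\sum_j\rho_j^{-1}e_je_j^TH,$$
with sums over $d<j<J(y)$. The vectors $H^{1/2}e_j/\rho_j$ are orthonormal, so $M^TM\preceq H$. Also $Me_j=\rho_je_j$ for $d<j\le J'$, whence $s_{d+1}\{(\sqrt\nu I-M)A\}\le y+o(1)$. Lemma 2 gives an admissible pair with objective at most $y+o(1)$ and rates at most $J(y)c_k+o(J_0)$.

Take $y=z(1-2\eta)^{-\alpha}$ and insert these rate bounds in (3.2). Then $\sum_kr_k\le r$ for large $n$, and $n_k/r_k\asymp n/r$. Theorem 1 applies as in the proof of Theorem 2(ii). Letting $\eta\to0$ slowly proves the limit and the allocation formula. □

**Proof of Theorem 4.** Write $\ell=\log n$ and $c=4\alpha+2$.

*(i)* If $N\le r$, send any $N$ rows fixed in advance. Otherwise $N^*$ equals the minimum in its definition. Put $J=\lceil(N\ell)^{1/(2\alpha)}\rceil$. The hypothesis and $r<N$ give
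$$NJ/m\le2r\ell^{1-c},\qquad J/m\le2\ell^{1-c},\qquad N^{1/(2\alpha+1)}\le r\ell^{-2}. \tag{A.11}$$
Use $K'=\lceil8N/m\rceil\le K$ sites, and put $s=4N/K'\le m/2$.

Each of these sites fits the first $J$ functions by least squares. By (A.8), all their Gram matrices dominate $mI/2$ with probability approaching one. On that event, each site adds Gaussian noise to make the conditional covariance of its estimate exactly $2I/m$. Multiplying by $\sqrt s$ gives
$$T_k\sim N\{\sqrt s(\theta_{\le J}+\beta_k),\ 2sI/m\}$$
given the design. The bias satisfies $\|\beta_k\|^2\le2m^{-1}\sum_if_{>J}(X_{ik})^2$, where $f_{>J}=\sum_{j>J}\theta_j\varphi_j$. Hence $\sum_ks\|\beta_k\|^2=O_P(NJ^{-2\alpha})=o_P(1)$, uniformly over $\mathcal F$.

Apply Lemma 1 conditionally on the design, with $\lambda=1/4$ and
$$t_0=s^{1/(2\alpha+1)},\qquad t=2L^2t_0+2,\qquad V=\mathrm{diag}\{1+2s/m+(t_0/j)^{2\alpha}\}_{j\le J}.$$
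The matrix $V$ does not depend on the design, and $\log\det V\le2sJ/m+Ct_0$. Since $\binom m{r_k}\ge2^{r_k}$ for $r_k\le m/2$, it suffices to send $r_k=\lceil C(sJ/m+t_0+\ell)\rceil$ rows. This number is $O(J)=o(m)$.

If $K'=1$, the total is $O(NJ/m+N^{1/(2\alpha+1)}+\ell)$. If $K'>1$, it is $O(K'J)=O(NJ/m)$. By (A.11), both totals are $o(r)$.

The central unit averages the selected codewords and divides by $\sqrt s$. Up to $o(1)$ in total variation, this gives $\bar\theta\sim N(\theta_{\le J},\sigma_0^2I)$, with $\sigma_0^2=(1+2s/m)/(4N)\le1/(2N)$. It then draws $N$ new covariates. By (A.8), their matrix $\Psi$ satisfies $\|\Psi\|^2\le2N$ with probability approaching one. It outputs these covariates with the responses $\Psi\bar\theta+N(0,I-\sigma_0^2\Psi\Psi^T)$.

Up to $o(1)$, the output is a sample of size $N$ with mean function $f-f_{>J}$. The Kullback–Leibler divergence of that law from $P_f^{\otimes N}$ is at most $NL^2J^{-2\alpha}/2\to0$.

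*(ii)* Since $N\le n$, the hypothesis implies $N\ge r\ell^c$ together with one of the following cases.

- Case (a): $N\ge r^{2\alpha+1}\ell^c$. Take $J=\lceil N^{1/(2\alpha+1)}\rceil$.
- Case (b): $N\ge(rm)^{2\alpha/(2\alpha+1)}\ell^c$. Take $J=\lceil(N/\ell)^{1/(2\alpha)}\rceil$.

Draw the first $J$ coefficients as $\theta\sim N(0,\tau^2I)$, with $\tau^2=L^2J^{-2\alpha-1}/2$, and set the others to zero. Then $P(f\in\mathcal F)\to1$. Put $\Delta=N\tau^2J$, which has order $J$ in case (a) and order $\ell$ in case (b).

For a data set of $N$ rows, define $Z=N^{-1/2}\sum_iY_i\{\varphi_j(X_i)\}_{j\le J}$ and
$$\mathcal B=\{\|Z\|^2\le J\sqrt\ell,\ \ \theta^TZ\ge\sqrt N\tau^2J/2\}.$$
For genuine data and $f\in\mathcal F$, we have $E\|Z\|^2\le N\|\theta\|^2+CJ$. Moreover, $\theta^TZ$ has mean $\sqrt N\|\theta\|^2$ and variance at most $C\|\theta\|^2$. So $\mathcal B$ has probability tending to one.

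If $Z$ is independent of $\theta$, then $\mathcal B$ has probability at most $\exp\{-\Delta/(8\sqrt\ell)\}$. By data processing for relative entropy, its probability for synthetic data is therefore at most
$$8\sqrt\ell\,(\mathcal I+\log2)/\Delta,$$
where $\mathcal I$ is the mutual information between $\theta$ and the transcript, given $\omega$ and all the covariates. It remains to show that $\mathcal I=o(\Delta/\sqrt\ell)$. Note that $B'\le Cr\ell$.

In case (a), compare the density in (F2) with the reference law under which $D$ is uniform and $Y_S$ is standard Gaussian. This gives
$$\mathcal I\le B'+\tfrac12E\|Y_S\|^2\le B'+\tfrac r2E\max_iY_i^2\le Cr\ell.$$
Since $\Delta\ge r\ell^2/C$, the claim follows.

In case (b), we combine a Fisher information bound in the manner of Barnes et al. (2020) with the Gaussian logarithmic Sobolev inequality, as in Aras et al. (2019). That inequality (Gross, 1975) states that a law $Q$ with density $q$ relative to $N(0,\tau^2I)$ has relative entropy at most $\frac{\tau^2}2E_Q\|\nabla\log q\|^2$. Apply it to the posterior of $\theta$.

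The score of the transcript is $\sum_k\Psi_k^T\bar\epsilon_k$, where $\Psi_k$ is the $m\times J$ design matrix at site $k$ and $\bar\epsilon_k=E(\epsilon_k\mid\mathcal T,\theta,X)$. By (F1), the cross terms in its squared norm have mean zero. By (F3), $\|\bar\epsilon\|^2\le\|\epsilon_S\|^2+2\log(1/p)$. By (F2), $E(1/p\mid\theta,X,\omega)\le e^{B'}$. Hence $E(\|\bar\epsilon\|^2\mid\theta,X,\omega)\le Cr\ell$.

By (A.9), $E\max_k\|\Psi_k\|^2\le C(m+J\ell)$. Therefore
$$\mathcal I\le C\tau^2(m+J\ell)r\ell=C\Delta\Big(\frac{rm\ell}{NJ}+\frac{r\ell^2}N\Big)\le C\Delta\ell^{2-c}=o(\Delta/\sqrt\ell).$$

In both cases, $\mathcal B$ has probability tending to one for genuine data and to zero for synthetic data. Since the prior concentrates on $\mathcal F$, we conclude that $\delta^*(r,N)\to1$. □

## References

Aras, E., Lee, K.-Y., Pananjady, A., & Courtade, T. A. (2019). A family of Bayesian Cramér–Rao bounds, and consequences for log-concave priors. *IEEE International Symposium on Information Theory*.

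Barnes, L. P., Han, Y., & Özgür, A. (2020). Lower bounds for learning distributions under communication constraints via Fisher information. *Journal of Machine Learning Research*, *21*(236), 1–30.

Brown, L. D., & Low, M. G. (1996). Asymptotic equivalence of nonparametric regression and white noise. *The Annals of Statistics*, *24*, 2384–2398.

Cover, T. M., & Thomas, J. A. (2006). *Elements of Information Theory* (2nd ed.). Wiley.

Cuff, P. (2013). Distributed channel synthesis. *IEEE Transactions on Information Theory*, *59*, 7071–7096.

de Heide, R. (2026). Statistical reduction before the target is known: two boundary results. arXiv:2609.05286.

Gross, L. (1975). Logarithmic Sobolev inequalities. *American Journal of Mathematics*, *97*, 1061–1083.

Han, Y., Ma, P., Ren, H., & Wang, Z. (2023). Model checking in large-scale data set via structure-adaptive-sampling. *Statistica Sinica*, *33*, 303–329.

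Havasi, M., Peharz, R., & Hernández-Lobato, J. M. (2019). Minimal random code learning: getting bits back from compressed model parameters. *International Conference on Learning Representations*.

Hayashi, M., & Tan, V. Y. F. (2018). Minimum rates of approximate sufficient statistics. *IEEE Transactions on Information Theory*, *64*, 875–888.

Le Cam, L. (1964). Sufficiency and approximate sufficiency. *The Annals of Mathematical Statistics*, *35*, 1419–1455.

Ma, P., Mahoney, M., & Yu, B. (2015). A statistical perspective on algorithmic leveraging. *Journal of Machine Learning Research*, *16*, 861–911.

Pinsker, M. S. (1980). Optimal filtering of square-integrable signals in Gaussian noise. *Problems of Information Transmission*, *16*, 120–133.

Reiss, R.-D. (1986). A new proof of the approximate sufficiency of sparse order statistics. *Statistics & Probability Letters*, *4*, 233–235.

Szabó, B., & van Zanten, H. (2020). Adaptive distributed methods under communication constraints. *The Annals of Statistics*, *48*, 2347–2380.

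Szabó, B., Vuursteen, L., & van Zanten, H. (2023). Optimal high-dimensional and nonparametric distributed testing under communication constraints. *The Annals of Statistics*, *51*, 909–934.

Tropp, J. A. (2012). User-friendly tail bounds for sums of random matrices. *Foundations of Computational Mathematics*, *12*, 389–434.

Wang, H., Yang, M., & Stufken, J. (2019). Information-based optimal subdata selection for big data linear regression. *Journal of the American Statistical Association*, *114*, 393–405.

Wang, H., Zhu, R., & Ma, P. (2018). Optimal subsampling for large sample logistic regression. *Journal of the American Statistical Association*, *113*, 829–844.

Yang, M., Zheng, W., Stufken, J., Chang, M.-C., Tian, T., & Wang, X. (2026). Nearly optimal subdata selection. arXiv:2604.23930.

Yu, J., Wang, H., Ai, M., & Zhang, H. (2022). Optimal distributed subsampling for maximum quasi-likelihood estimators with massive data. *Journal of the American Statistical Association*, *117*, 265–276.

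Zhang, H., & Wang, H. (2021). Distributed subdata selection for big data via sampling-based approach. *Computational Statistics & Data Analysis*, *153*, 107072.

Zhu, Y., & Lafferty, J. (2018). Quantized minimax estimation over Sobolev ellipsoids. *Information and Inference*, *7*, 31–82.
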